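# Adaptivity Gap for Influence Maximization with Arbitrary Threshold Models: Trees, Bonds and Excluded Minors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which networks adaptive seeding gains only a constant factor, whatever the local rule of contagion. We allow arbitrary monotone threshold functions, with no submodularity assumption, together with independent thresholds, independent arc failures and nonnegative vertex weights. Feedback is full adoption: a policy sees the active vertices and the status of the arcs leaving them.

In this setting we determine the answer for every graph class and every budget $k\ge2$. The adaptivity gap is bounded if and only if the class excludes, as minors, some fan, some bouquet of complete bipartite graphs, and some $K_{k+1,m}$. On forests the gap is at most $3$, which improves and extends the bound $4e^2/(e^2-1)\approx4.63$ of Tao, Wang and Yang for the linear threshold model on in-arborescences. On graphs whose bonds have at most $\beta$ edges, the worst-case gap is $\Theta(\beta)$ for every $k\ge2\beta$.

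## 1 Introduction

In *influence maximization* [DR01, KKT03], we choose $k$ seeds in a network so that the random cascade they start is as large as possible in expectation. An *adaptive* policy [GK11] watches the cascade of each seed before choosing the next. The *adaptivity gap* is the largest factor by which such a policy can beat the best fixed seed set.

Existing constant bounds concern particular submodular diffusion models. For the independent cascade (IC) model, they are known on arborescences [CP19, DPV23] and on bi-directed forests [dAH26]. Tao, Wang and Yang [TWY23] transferred the bound for in-arborescences to the linear threshold (LT) model. In the LT model, a failed attempt on a vertex makes the next attempt more likely to succeed. Their reduction pays for this advantage with an extra seed, and on an in-arborescence it needs at most $k$ such payments.

The count of payments depends on the shape of the network and makes no use of linearity. This suggests that some networks have a small gap under *every* local rule, including complex contagions [CM07], in which a vertex needs several active neighbors. We prove that this is so and identify these networks.

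### 1.1 Our Results

A *threshold model* gives each vertex a monotone function of the active neighbors whose arcs to it are live, an independent threshold, and a nonnegative weight (Section 2). The IC model, the LT model and bootstrap percolation with unreliable edges are examples. For a class $\mathcal G$ of undirected graphs, let $AG_k(\mathcal G)$ be the full-adoption adaptivity gap at budget $k$, over all threshold models on members of $\mathcal G$. A directed network is represented by its underlying graph.

The *fan* $F_m$ is a path on $m$ vertices plus a vertex adjacent to all of them. The *bouquet* $B_m$ is obtained from $m$ copies of $K_{2,m}$, called petals, by choosing one vertex from the two-vertex side of each copy and identifying the chosen vertices. Our main result needs no closure assumption on the class.

**Theorem 1.** *Let $\mathcal G$ be a class of graphs and let $k\ge2$. Then $AG_k(\mathcal G)<\infty$ if and only if there is an $m$ such that no member of $\mathcal G$ has $F_m$, $B_m$ or $K_{k+1,m}$ as a minor. In that case $AG_k(\mathcal G)$ is bounded by a constant depending only on $m$.*

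In particular, the gap is bounded over all budgets at once exactly when a fan, a bouquet and a $K_{3,m}$ are excluded.

A *bond* is a minimal nonempty edge cut. Bonds have one edge in forests and at most two in cacti. They have at most $\ell+1$ edges if every block is a tree plus at most $\ell$ edges. For this parameter we obtain the exact order of the gap.

**Theorem 2.** *Let $\mathcal G_\beta$ be the class of graphs whose bonds have at most $\beta$ edges. For $\beta\ge1$ and $k\ge2\beta$,*
$$\beta-\tfrac12\le AG_k(\mathcal G_\beta)\le11\beta+4.$$

**Theorem 3.** *For every threshold model on a forest and every budget, the adaptivity gap is at most $3$.*

**Table 1.** Adaptivity gaps under full-adoption feedback. New results are in bold.

| Diffusion model | Graph family | Adaptivity gap |
|---|---|---|
| IC | Forests | $\le2$ [dAH26] |
| IC | All graphs on $n$ vertices | $O(\log n/\log\log n)$ [dAH26] |
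| LT | In-arborescences | $\le4e^2/(e^2-1)$ [TWY23] |
| Triggering | All graphs | Unbounded [CPST22] |
| All threshold models | Forests | **At most 3** |
| All threshold models | Bonds at most $\beta$, with $k\ge2\beta$ | **Linear in $\beta$** |
| All threshold models | Any class, with $k\ge2$ | **Bounded iff some $F_m,B_m,K_{k+1,m}$ are excluded** |

Our lower bounds use non-submodular rules, zero-one vertex weights and, for fans and bouquets, the observed status of arcs. Remark 12 removes the last two features for classes closed under subdividing edges and adding leaves.

### 1.2 Related Works

General threshold models were introduced to influence maximization in [KKT03]. Without submodularity the non-adaptive problem is very hard to approximate [KKT03, ST17]. We are not aware of earlier constant bounds on the adaptivity gap for arbitrary threshold functions.

Our proofs build on three earlier ideas:

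- Charging a repeated contact to an extra seed, and comparing two models from the leaves to the root, come from [TWY23].
- Seeding the boundary of an active set appears in [CP19, DPV23].
- De Azevedo and Hennebelle [dAH26] used *depletion* for the IC model: first spend a few seeds so that every remaining vertex has small influence. Our Lemma 5 is a version of this idea, proved by the usual packing argument on a tree decomposition [RS86].

Depletion alone does not suffice here, because an observed cascade can greatly increase the value of a later seed. Most of our work goes into controlling this increase.

## 2 Preliminaries

### 2.1 Threshold Models

Let $G=(V,E)$ be a finite simple graph. Write $N(S)$ for the set of neighbors of $S$ outside $S$, and $N[S]=S\cup N(S)$. A *threshold model* on $G$ consists of:

- a probability $p_{uv}$ for each ordered pair of adjacent vertices;
- a monotone function $f_v:2^{N(v)}\to[0,1]$ with $f_v(\emptyset)=0$ for each vertex;
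- vertex weights $w_v\ge0$.

The arc $(u,v)$ is *live* with probability $p_{uv}$, and $v$ draws a uniform threshold $\theta_v\in(0,1]$. All these choices are independent. The *state* of $v$ consists of $\theta_v$ and the status of the arcs into $v$.

Given an active set $A$, a vertex $v\notin A$ is *eligible* if
$$f_v(\{u\in A\cap N(v):(u,v)\text{ is live}\})\ge\theta_v.$$
The set $A$ is *closed* if no vertex is eligible. Starting from $S$ and activating eligible vertices in any order gives the least closed superset $\mathrm{cl}(S)$. For $S\subseteq D\subseteq V$, let $\mathrm{cl}_D(S)$ be the result when only vertices of $D$ may be activated. Put
$$\sigma_D(S)=\mathbf E\,w(\mathrm{cl}_D(S)),\qquad\sigma=\sigma_V.$$
These quantities increase with $S$ and with $D$.

Taking $f_v=1$ on nonempty sets gives the IC model. Taking all $p_{uv}=1$ gives the general threshold model, and additive $f_v$ then give the LT model.

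### 2.2 Non-adaptive and Adaptive Influence Maximization

Let $\mathrm{OPT}_N(k)=\max_{|S|\le k}\sigma(S)$. An adaptive policy chooses at most $k$ seeds in turn. After each cascade ends, it sees the active set $A$ and the status of all arcs leaving active vertices, as in [GK11, CPST22]. Let $\mathrm{OPT}_A(k)$ be the largest expected final weight of such a policy. We may assume that policies are deterministic.

Our upper bounds hold even if the policy sees the entire state of every vertex in $N[A]$.

### 2.3 Adaptivity Gap

Define
$$AG_k(\mathcal G)=\sup\frac{\mathrm{OPT}_A(k)}{\mathrm{OPT}_N(k)},$$
where the supremum is over all threshold models on graphs in $\mathcal G$ whose weights are not all zero.

### 2.4 Bonds and Tree Decompositions

The largest bond size does not increase when taking minors. If $C$ is connected and $R$ is a component of $G-C$ adjacent to $C$, then the edges between $C$ and $R$ form a bond.

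Take a depth-first search forest of $G$, and let $T_v$ be the subtree at $v$. The sets $\{v\}\cup N(T_v)$ are the bags of a tree decomposition. For a non-root $v$, the edges leaving $T_v$ form a bond, and $N(T_v)$ lies on a path disjoint from $T_v$. So the bags have size at most $\beta+1$ if $G\in\mathcal G_\beta$, and at most $m$ if $G$ has no $F_m$ minor.

## 3 Adaptivity Gap for Forests and Graphs with Small Bonds

In this section we prove Theorem 3 and the upper bound of Theorem 2. We cut an adaptive run into pieces that earlier observations cannot bias.

We maintain an active set $A$ and examine only the states in $N[A]$. A *launch* is specified by sets $Q\subseteq V\setminus A$ and $U\subseteq V\setminus N[A]$, chosen from what has been examined. It adds the *cell* $\mathrm{cl}_{Q\cup U}(Q)$ to $A$. Computing the cell requires only states in the new $N[A]$. Launches have two properties.

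**(L1)** Conditionally on the past, the expected weight of the cell is $\sigma_{Q\cup U}(Q)$. Indeed, the states in $U$ are unexamined, so they are independent with their original laws, and the states in $Q$ are irrelevant.

**(L2)** Immediately after the launch, no vertex of $U$ is eligible. Indeed, all its active neighbors lie in the cell.

Given $X\subseteq V$, a system of *territories* is a partition of $V\setminus X$ with no edges between different parts.

**Lemma 4.** *Let $G\in\mathcal G_\beta$, and fix $X$ and a system of territories. For every policy with $k$ seeds, starting from $A=\mathrm{cl}(X)$, at most $2k+\sum_D|N(D)|$ launches suffice to activate everything that the policy activates. Each has $Q\subseteq D$, $|Q|\le2\beta-1$ and $U=D\setminus N[A]$ for some territory $D$.*

*Proof.* For each territory $D$, let $G_D=G[N[D]]$. We keep the active vertices of $G_D$ partitioned into connected sets, called *clusters*. Initially these are the components of the active subgraph of $G_D$. Each meets $N(D)$, so there are at most $|N(D)|$ of them. We maintain the following invariant, which holds initially because $A$ is closed.

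> Every eligible vertex of $D$ has neighbors in at least two clusters of $G_D$.

Suppose $A$ is closed and contains the policy's seeds so far. Then it contains the policy's active set, so we know the policy's next seed $s$. If $s\notin A$, launch from $\{s\}$ in its territory and make the cell a new cluster. A vertex of the territory whose active neighbors all lie in this cell belonged to $U$. So (L2) preserves the invariant.

While some territory $D$ has an eligible vertex $v$, choose two clusters $C_1,C_2$ of $G_D$ adjacent to $v$. Let $R_i$ be the component of $G_D-C_i$ containing $v$, and launch from
$$Q=\bigcup_{i=1}^2\bigl((N(C_i)\cap R_i)\setminus A\bigr).$$
Each of the two sets contains $v$ and has size at most $\beta$, so $|Q|\le2\beta-1$. Let $Y$ be the cell. Replace $C_1,C_2$ by the connected set $C_1\cup C_2\cup Y$.

To check the invariant, note that $C_2\subseteq R_1$. Hence $Q\subseteq R_1$, and hence $Y\subseteq R_1$. Thus a previously inactive vertex adjacent both to $C_1$ and to $C_2\cup Y$ lies in $Q$. The same holds with the indices exchanged. So if a still inactive vertex has all its active neighbors in the merged cluster, they all lie in just one of $C_1,C_2,Y$. That vertex is not eligible, by the old invariant or by (L2). Other territories are unaffected.

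Seeds cause at most $k$ launches and create at most $k$ clusters. Every other launch reduces the number of clusters by one. ∎

The next lemma makes every launch cheap.

**Lemma 5.** *Let $j,q\ge1$ be integers with $jq\le k$, and put $\lambda=\mathrm{OPT}_N(k)/j$. Call $D\subseteq V$* poor *if $\sigma_D(Q)\le\lambda$ for all $Q\subseteq D$ with $|Q|\le q$.*

1. *If $G$ has a tree decomposition with bags of size at most $b$, then there are $X$ and a system of poor territories with $|X|\le(j-1)b$ and $\sum_D|N(D)|\le3(j-1)b$.*
2. *If $G$ is a forest, then there is $X$ with $|X|\le j-1$ such that every component of $G-X$ is poor.*

*Proof.* There cannot be $j$ disjoint sets that are not poor. Seeding a witness $Q$ in each would use at most $k$ seeds and give expected weight above $j\lambda$.

For part 1, duplicate bags so that the decomposition is a rooted binary tree, and process its nodes from the bottom up. At a node $z$, let $V_z$ consist of the vertices that occur in bags at or below $z$ and have not yet been removed. If $V_z$ is not poor, *select* $z$ and remove $V_z$. At most $j-1$ nodes are selected. Let $X$ be the union of their bags.

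Deleting the selected nodes splits the decomposition into subtrees. For each subtree, let $D$ consist of the vertices outside $X$ in its bags. These sets form a system of territories. If $z$ is the top node of the subtree, then $D\subseteq V_z$ when $z$ is processed, so $D$ is poor. Moreover, $N(D)$ lies in the selected bags adjacent to the subtree. Each selected node is adjacent to at most three subtrees, which gives the last bound.

For part 2, root the forest and run the same procedure on its vertices, with $V_z$ the unremoved part of the subtree at $z$. Let $X$ be the set of selected vertices. ∎

*Proof of the upper bound in Theorem 2.* Apply Lemma 5 with $q=2\beta$, $j=\lfloor k/(2\beta)\rfloor$ and $b=\beta+1$. Then $|X|\le k$ and $k\le4\beta j$. By Lemma 4 and (L1),
$$\mathrm{OPT}_A(k)\le\sigma(X)+\bigl(2k+3j(\beta+1)\bigr)\lambda\le(11\beta+4)\,\mathrm{OPT}_N(k).\qquad∎$$

*Proof of Theorem 3.* Apply Lemma 4 with $\beta=1$, the empty initial set and the single territory $V$. An optimal policy is covered by at most $2k$ launches, each from one vertex. Separately, take $X$ from part 2 of Lemma 5 with $j=k$ and $q=1$.

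Call a vertex of a cell *near* if its path to the origin of the launch avoids $X$, endpoints included, and *far* otherwise. The near vertices are activated inside one component of $G-X$. As in (L1), their conditional expected weight is at most $\lambda$ per launch. Their total expected weight is therefore at most $2\,\mathrm{OPT}_N(k)$. Since $\sigma(X)\le\mathrm{OPT}_N(k)$, it remains to show that every vertex $t$ satisfies
$$\Pr[t\text{ is far}]\le\Pr[t\in\mathrm{cl}(X)].\tag{1}$$

Run each launch one examination at a time. In a forest, a vertex $v$ outside a growing cell has at most one neighbor $u$ in it. If $v\in U$, it is therefore tested once and joins with conditional probability $r_{uv}=p_{uv}f_v(\{u\})$. It never belongs to $U$ again.

After this test, draw $\xi_v$ uniformly from $(0,r_{uv}]$ on success and from $(r_{uv},1]$ on failure. Give untested vertices independent uniform values. Each $\xi_v$ is uniform conditionally on everything preceding its test, so the $\xi_v$ are independent and uniform. Call $(u,v)$ *good* if $\xi_v\le r_{uv}$. Every far vertex is reachable from $X$ along good arcs.

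Root the component of $t$ at $t$. Let $y'_v$ be the probability that $v$ is reachable from $X$ along good arcs inside its subtree. Let $y_v$ be the probability that $v$ is activated in the original model restricted to that subtree, with the vertices of $X$ in it as seeds. Both equal $1$ for $v\in X$. Otherwise,
$$y'_v=\mathbf E\max_u r_{uv}I'_u,\qquad y_v\ge\mathbf E\max_u r_{uv}I_u.$$
Here $u$ ranges over the children of $v$, an empty maximum is zero, and $I'_u$ and $I_u$ are independent indicators with means $y'_u$ and $y_u$. The inequality uses only the monotonicity of $f_v$. Induction from the leaves gives $y'_t\le y_t$, which proves (1). ∎

## 4 Adaptivity Gap for Graphs with Excluded Minors

We prove the following theorem, which is the positive half of Theorem 1.

**Theorem 6.** *For every $m\ge3$ there is $C_m$ such that $\mathrm{OPT}_A(k)\le C_m\mathrm{OPT}_N(k)$ for every $k\ge2$ and every threshold model on a graph with no $F_m$, $B_m$ or $K_{k+1,m}$ minor.*

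Two things are missing from Section 3. The budget may be smaller than the sets $Q$ of Lemma 4, and bonds may be arbitrarily large. We handle the first problem by launching from single vertices and counting the cells differently.

**Lemma 7.** *For every $\beta$ there is $c$ with the following property. Let $C_1,\dots,C_n$ be disjoint connected sets in a graph of $\mathcal G_\beta$. If all but $s$ of them are adjacent to at least two earlier sets, then $n\le cs$.*

*Proof.* A class of matroids with bounded cocircuits has bounded deletion depth [DKO20, Theorem 5.9(ii)]. For graphs, this gives a number $h=h(\beta)$ such that every member of $\mathcal G_\beta$ can be turned into a forest in at most $h$ rounds, each deleting one edge from every current 2-connected block.

Contract the sets $C_i$. For each non-exceptional set keep edges to two distinct earlier sets, and delete all other edges and vertices. We get a simple graph $\Gamma\in\mathcal G_\beta$ with $n$ vertices, $2(n-s)$ edges and at most $s$ components. By the ordering, every subgraph on $n'\ge2$ vertices has at most $2n'-3$ edges.

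Let $r$ be $n$ minus the number of components. Summing over blocks $B$, including bridges, define
$$\delta=2r-|E(\Gamma)|=\sum_B\bigl(2|V(B)|-2-|E(B)|\bigr).$$
Every summand is at least $1$, also after edge deletions. A round preserves $r$ and deletes at most one edge per block, so it at most doubles $\delta$. Initially $\delta\le2s$, and for a forest $\delta=r$. Hence $n\le r+s\le(2^{h+1}+1)s$. ∎

Next we locate the large bonds. We use two elementary facts about trees, in the manner of the unavoidable-minor arguments of [OOT93].

**(T1)** A tree with $mn$ marked vertices, including all its leaves, has a path through $m$ marked vertices or has at least $n$ leaves.

**(T2)** A tree with sufficiently many leaves has a vertex of degree at least $n$ or a path through $m$ vertices of degree at least $3$.

**Lemma 8.** *For all $m,n$ and $r\ge2$ there is $n'$ such that every graph with a $K_{r,n'}$ minor and no $F_m$ minor has a set $S$ of $r$ vertices and $n$ disjoint connected sets outside $S$, each adjacent to every vertex of $S$.*

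*Proof.* Let $Y_1,\dots,Y_r$ and $Z_1,\dots,Z_{n'}$ be the branch sets. Attach each $Z_i$ as a leaf to a spanning tree of $Y_1$, and prune until these are the only leaves.

Suppose a path in $Y_1$ passes through $m$ vertices of degree at least $3$ in this tree. The branches leaving the path, together with the $Z_i$ and $Y_2$, form a connected set that gives an $F_m$ minor. So by (T2), some vertex has large degree. Replace $Y_1$ by this vertex, keep one $Z_i$ from each branch at it, and absorb the connecting path into that $Z_i$. Repeat for $Y_2,\dots,Y_r$. ∎

For $S\subseteq V$ with $|S|\ge2$, a *link* of $S$ is a component $K$ of $G-S$ with $N(K)=S$. Fix $m\ge3$ and put $s=m^2+m$. We use the following terms.

- A set is *thick* if it has at least $s$ links.
- A *hub* is a vertex of a thick set.
- A *pod* of a thick set is a link of it that contains no hub.
- The *core* $H$ is obtained by deleting all pods and making each thick set a clique.

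Pods are components of the graph obtained by deleting all hubs, so they are disjoint. A thick set *straddles* $Y$ if it meets $Y$ but is not contained in $Y$.

**Lemma 9.** *There are $\beta$ and $d$, depending only on $m$, such that the following hold whenever $G$ has no $F_m$ or $B_m$ minor.*

1. *Every thick set has fewer than $m$ vertices and more than $m^2$ pods.*
2. *The core $H$, and $G[N[K]]$ for every pod $K$, belong to $\mathcal G_\beta$.*
3. *Every connected set of $H$ is straddled by at most $d$ thick sets.*

*Proof.* **Part 1.** Since $K_{m,m}$ has an $F_m$ minor, a thick set $S$ has fewer than $m$ vertices. It suffices to show that fewer than $m$ of its links contain hubs.

Let a link $K$ contain a vertex $v$ of a thick set $S'$. Every other vertex of $S'$ is joined to $v$ by $s>|S|$ internally disjoint paths, so $S'\subseteq K\cup S$. At least $m$ links of $S'$ avoid $S$, and they lie in $K$.

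If $S'$ meets $S$, these links and $v$ form a petal attached to $S$. Otherwise, take a shortest path through $K$ from a vertex of $S$ to $S'$. Except for its last vertex, the path lies in a component of $G-S'$ that meets $S$, so it avoids these links. The links and another vertex of $S'$ then form a petal attached to the path.

If $m$ links of $S$ contained hubs, we could contract $S$, a further link and these paths to one vertex, obtaining a $B_m$ minor.

**Part 2.** We first show that bonds are bounded, in terms of $m$, in any graph that has no $F_m$ minor and no set with $s+m$ links.

By downward induction on $r=m,\dots,2$, we find $n_r\ge3$ such that the graph has no $K_{r,n_r}$ minor. Take $n_m=m$. Suppose $n_{r+1}$ is known and there is a very large $K_{r,n}$ minor. Lemma 8 gives a set $S$ of size $r$ and $(s+m)mn_{r+1}$ connected sets adjacent to all of $S$. Each lies in a link, so one link contains $mn_{r+1}$ of them. Contract these sets and take a minimal tree containing them in that link. By (T1), we obtain either an $F_m$ minor or $n_{r+1}$ leaves. In the second case, the interior of the tree and the vertices of $S$ give a $K_{r+1,n_{r+1}}$ minor. Both are impossible.

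A bond with more than $(mn_2)^2$ edges has at least $mn_2$ distinct ends on one of its two connected sides. Apply (T1) to a minimal tree containing these ends on that side. Together with the other side, it gives an $F_m$ or $K_{2,n_2}$ minor. So $\beta=(mn_2)^2$ bounds all bonds.

The core is a minor of $G$, since by part 1 each new edge can be realized by a different pod. A link $L$ of a set $S$ in $H$, together with the pods adjacent to $L$, is a link of $S$ in $G$ that is not a pod. If there were $s$ such links, $S$ would be thick and would contradict the proof of part 1. So $H\in\mathcal G_\beta$.

Now let $K$ be a pod, and suppose a set $S$ has $s+m$ links in $G[N[K]]$. Then $S$ meets $K$, since deleting a subset of $N(K)$ leaves this graph connected. At least $s$ of the links avoid $N(K)$ and are therefore links in $G$. This puts a hub in $K$, a contradiction. So $G[N[K]]\in\mathcal G_\beta$.

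**Part 3.** Let $Y$ be connected in $H$. Adding one pod of each thick set that meets $Y$ makes it connected in $G$. Suppose $m$ vertices outside $Y$ belong to straddling sets. By part 1, we can assign each of them $m$ further pods of its set, using no pod twice. This gives a $B_m$ minor.

So there are fewer than $m$ such vertices. Each has at most $\beta$ neighbors in $Y$ in the graph $H$. As thick sets are cliques of $H$, all straddling sets lie in one set of size at most $m(\beta+1)$. Take $d=2^{m(\beta+1)}$. ∎

*Proof of Theorem 6.* Take $\beta,d$ from Lemma 9 and $c$ from Lemma 7. Since there is no $K_{k+1,m}$ minor, every thick set has at most $k$ vertices.

Apply Lemma 5 with $q=1$, $b=m$ and $j=\max\{1,\lfloor k/m^2\rfloor\}$. Enlarge $X$ by $N(K)$ for every pod $K$ that it meets. Then
$$|X|\le k,\qquad\lambda\le2m^2\,\mathrm{OPT}_N(k)/k.$$
We begin with the *initial launch* $Q=X$, $U=V$. Every later launch from a single vertex stays in a poor territory, so it has conditional expected weight at most $\lambda$.

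**The simulation.** We follow an optimal policy, except that before seeding a vertex of a pod $K$, we seed the vertices of $N(K)$ one by one. Seeds that are already active are skipped. At most $(m-1)k$ of these seeds lie in the core. We use three operations.

- A *core launch* starts from one core vertex. Its set $U$ consists of the inactive core vertices with no active neighbor in $H$, and all pods of thick sets with no active vertex.
- A *completion* activates eligible pod vertices until there are none.
- A *pod launch* starts from one vertex of a pod $K$, with $U=K\setminus N[A]$.

For a core seed, perform a core launch and a completion, and repeat from an eligible core vertex while there is one. For a seed in a pod $K$, perform a pod launch, and repeat from an eligible vertex while there is one. Such a vertex lies in $K$, because $N(K)$ is active.

A pod contains an active vertex only if its thick set does. Hence the set $U$ of a core launch avoids $N[A]$, as required. After each seed the active set is closed, so it contains the policy's active set.

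**Counting core launches.** The trace of each core cell on $H$ is connected in $H$. List first the components of the subgraph of $H$ activated by the initial launch, of which there are at most $k$. Then list these traces in order.

We claim that the origin $v$ of a non-seed core launch has neighbors in $H$ in two earlier sets of the list. Otherwise, all its active neighbors in $H$ were activated by one launch. Consider a thick set containing $v$. All its active vertices were activated by that launch, after which its pods had no eligible vertex, by (L2). Its pods have not changed since, and they received no seed because $v$ is inactive. So $v$ was already eligible immediately after that launch. But $v$ belonged to that launch's set $U$, contradicting (L2).

At most $mk$ sets in the list are exceptional. By Lemma 7, the list has at most $cmk$ members.

**Counting pod launches.** Suppose a pod $K$ receives $k_K\ge1$ seeds. Just before the first of them the active set is closed, and it has at most $m-1+|X\cap K|$ components in $G[N[K]]$. List these components and then the cells of the pod launches in $K$. By closedness and (L2), the origin of each non-seed launch has neighbors in two earlier sets. Lemma 7 bounds the number of launches by $c(m-1+|X\cap K|+k_K)$. Summing over these pods gives at most $c(m+1)k$.

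Thus core and pod launches have total expected weight at most
$$3cmk\lambda\le6cm^3\,\mathrm{OPT}_N(k).\tag{2}$$

**Bounding completions.** For a thick set $S$, let $P_S$ be the union of its pods, and put
$$W_S=w\bigl(P_S\cap\mathrm{cl}_{P_S\cup S}(S)\bigr).$$
Say that $S$ is *split* if the first launch that activates a vertex of $S$ does not activate all of $S$. A split set straddles a member of the core list. So at most $cdmk$ sets are split.

By (L2), a completion acts on $P_S$ only when the preceding launch activated a vertex of $S$ and another vertex of $S$ was active earlier. Then $S$ is split and $P_S$ has not yet received a seed. So completions activate total weight at most $\sum_SW_S\mathbf 1[S\text{ is split}]$.

We claim that
$$\mathbf E\bigl[W_S\mathbf 1[S\text{ is split}]\bigr]\le\Pr[S\text{ is split}]\;\mathbf EW_S.\tag{3}$$
If $P_S$ meets $X$, then $S\subseteq X$ and $S$ is never split. Otherwise, condition on all states outside $P_S$. No state in $P_S$ is examined until a vertex of $S$ is active. The conditioning therefore determines whether a launch ever reaches $S$, and it determines the sets $Q,U$ of the first one that does.

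Order the states in $P_S$ so that lower thresholds and more live arcs are larger. The event that this launch fails to activate all of $S$ is decreasing. The variable $W_S$ is increasing and depends only on these states. By Harris's inequality [Har60], an increasing and a decreasing function of independent real variables have nonpositive covariance. This proves (3).

Let $g=\max\{1,\lfloor k/m\rfloor\}\ge k/(2m)$. Any $g$ thick sets can be seeded within budget $k$, and the sets $P_S$ are disjoint. Hence any $g$ of the numbers $\mathbf EW_S$ sum to at most $\mathrm{OPT}_N(k)$. The probabilities in (3) are at most $1$ and sum to at most $cdmk$. Therefore
$$\sum_S\Pr[S\text{ is split}]\,\mathbf EW_S\le\frac{cdmk}{g}\,\mathrm{OPT}_N(k)\le2cdm^2\,\mathrm{OPT}_N(k).$$
Adding $\sigma(X)\le\mathrm{OPT}_N(k)$ and (2) proves the theorem with $C_m=1+6cm^3+2cdm^2$. ∎

## 5 Lower Bounds

In the constructions below, each arc we mention has probability $1$ unless stated otherwise, and all other arcs have probability $0$. A *relay* is activated by one live arc from an active vertex, and a *gate* needs two. Unless stated otherwise, gates have weight $1$ and all other vertices are relays of weight $0$.

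**Lemma 10.** *Fix $k\ge2$ and $r\ge1$, and let $n\to\infty$.*

1. *Suppose $G$ has as a minor $n$ copies of $K_{2,r}$ glued as in a bouquet. Then some threshold model on $G$ has gap at least $(1-o(1))(1-1/k)r$.*
2. *Suppose $G$ has an $F_n$ minor. Then some threshold model on $G$ has gap at least $(1-o(1))r/(2k)$.*

*Proof.* For part 1, direct a spanning tree of the common branch set away from a root $a$. In petal $i$, direct a spanning tree of the opposite branch set away from a root $b_i$. Through each of the $r$ middle branch sets of the petal, take a path between these two sets. Make one interior vertex a gate and direct both halves toward it. Give the last arc on the side of $a$ probability $1/r$.

Even if all relays on the side of $a$ are activated for free, each seed contributes at most one gate in expectation. So $\mathrm{OPT}_N(k)\le k$. An adaptive policy seeds $a$ and sees all the random arcs. With probability $1-o(1)$, at least $k-1$ petals have all their random arcs live. Seeding their roots $b_i$ gives weight $(k-1)r$.

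For part 2, direct a spanning tree of the apex branch set away from a root $a$. Let $Z_1,\dots,Z_n$ be the branch sets of the path, and fix one edge of $G$ for each edge of the fan. For $1<i<n$, three fixed edges meet $Z_i$. Make the median of their ends in a spanning tree of $Z_i$ a gate. Direct the routes from the apex set and from $Z_{i-1}$ toward the gate, and the route to $Z_{i+1}$ away from it. Give the last arc from the apex side probability $1/2$.

Even if all relays on the apex side are activated for free, each seed contributes at most $1+\frac12+\frac14+\dots=2$ gates in expectation. So $\mathrm{OPT}_N(k)\le2k$. After seeding $a$, an adaptive policy finds $r$ consecutive gates with live random arcs with probability $1-o(1)$, and it seeds the first of them. ∎

**Lemma 11.** *Let $k\ge2$. Suppose $G$ has $k+1$ vertices $a,b_1,\dots,b_k$ and $(k+1)r$ disjoint connected sets avoiding them, each adjacent to all of them. Then some threshold model on $G$ has gap at least $(1-1/e)r/(k+1)$ at budget $k$.*

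*Proof.* Name the sets $Y_{i,l}$ and $Z_i$, for $1\le i\le r$ and $0\le l<k$. Direct a spanning tree of each $Y_{i,l}$ away from a root, and use one arc from $Y_{i,l}$ to each $b_h$. Choose the root of $Y_{i,0}$ adjacent to $a$, and give the arc from $a$ to it probability $1/r$. A vertex $b_h$ is eligible exactly when, for some $i$, its $k$ in-neighbors in $Y_{i,0},\dots,Y_{i,k-1}$ are all active.

Use one arc from each of $a,b_1,\dots,b_k$ into $Z_i$. Direct the paths from their heads to a root $z_i$ along a spanning tree of $Z_i$. Each vertex on these paths needs all its in-neighbors to be active. The vertices $z_i$ have weight $1$, and all others have weight $0$. Unless $Z_i$ contains a seed, $z_i$ becomes active exactly when $a,b_1,\dots,b_k$ all do.

An adaptive policy seeds $a$. With probability at least $1-1/e$, some $Y_{i,0}$ becomes active. Seeding the roots of $Y_{i,1},\dots,Y_{i,k-1}$ then gives weight $r$.

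For a fixed seed set to activate all of $a,b_1,\dots,b_k$, it must contain $a$, and so it must omit some $b_h$. It then needs a seed in each of $Y_{i,1},\dots,Y_{i,k-1}$ for some $i$. This exhausts the budget and determines $i$, and success has probability $1/r$. Hence $\mathrm{OPT}_N(k)\le k+1$. ∎

*Proof of Theorem 1.* Theorem 6 gives sufficiency and the bound in terms of $m$. If no $m$ works, then $\mathcal G$ contains arbitrarily large minors from one of the three families. For fans or bouquets, apply Lemma 10 with arbitrarily large $r$. Otherwise some fan is excluded, and Lemmas 8 and 11 apply. ∎

*Proof of the lower bound in Theorem 2.* Copies of $K_{2,\beta}$ glued at one vertex form a member of $\mathcal G_\beta$. Lemma 10 gives $AG_k(\mathcal G_\beta)\ge(1-1/k)\beta\ge\beta-\frac12$. ∎

**Remark 12.** Suppose $\mathcal G$ is closed under subdividing edges. Replace each random arc above, of probability $p$, by a path through a new vertex of weight zero that the tail activates with probability $p$. Seeding the new vertex is no better than seeding the head. So the lower bounds hold in the general threshold model, with only the active set observed.

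If $\mathcal G$ is closed under adding leaves, replace each unit of weight by $L$ pendant relays and let $L\to\infty$. The lower bounds then hold with all weights equal to $1$. Each class $\mathcal G_\beta$ has both closure properties.

## 6 Discussions and Open Questions

Theorem 1 shows how far a constant bound can extend when it rests on the network alone. Already on fans, which are outerplanar, a constant bound must use some property of the local rule. Our lower bounds are not submodular, so they do not decide the conjectures of [TWY23] about the IC and LT models on general graphs.

**Question 1.** What is the exact gap for arbitrary threshold models on forests? We do not know whether $3$ is optimal.

**Question 2.** Can $C_m$ in Theorem 6 be taken polynomial in $m$?

**Question 3.** Which classes have bounded gap when only the active set is observed? Remark 12 answers this for classes closed under subdivision.
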